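# Finite-Step Relaxed Hybrid Steepest-Descent Methods for Strictly Monotone Operators of Class $(S)_+$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin proved that the finite-step relaxed hybrid steepest-descent method converges strongly to the solution of a variational inequality over the fixed point set of a nonexpansive mapping $T$ in a Hilbert space, provided that the operator $F$ is Lipschitzian and strongly monotone. We determine how far strong monotonicity can be weakened. For Lipschitzian $F$, the method converges strongly for all of Lin's parameter sequences and all nonexpansive $T$ with bounded range if and only if $F$ is strictly monotone and of class $(S)_+$. Under a growth condition on $F$, sufficiency extends to every nonexpansive $T$ with a fixed point, and this contains Lin's theorem. In infinite dimensions, if a monotone Lipschitzian $F$ lies outside this class, then for some constant vector $b$ no deterministic method that evaluates $T$ converges strongly to a solution for $F-b$ and all such $T$.

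## 1. Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $F:H\to H$. We consider the variational inequality

$$\mathrm{VI}(F,C):\qquad\text{find }u^*\in C\text{ with }\langle Fu^*,v-u^*\rangle\ge0\quad\text{for all }v\in C.\tag{1.1}$$

Its solutions are the fixed points of $P_C(I-\mu F)$, where $\mu>0$ and $P_C$ is the metric projection. When $C=\operatorname{Fix}(T)$ for a nonexpansive $T:H\to H$, Yamada's hybrid steepest-descent method [1] avoids $P_C$ by using the mappings

$$G_\mu x=Tx-\mu F(Tx).$$

Xu and Kim [2] enlarged the range of step sizes, and Lin [3] introduced the following relaxed method with $m$ steps.

**Algorithm 1.1.** For $k=1,\dots,m$, take $\{\alpha_n^{(k)}\}\subset[0,1)$, $\{\lambda_n^{(k)}\}\subset(0,1)$ and $t^{(k)}>0$, and put $\mu_n^{(k)}=t^{(k)}\lambda_{n+1}^{(k)}$. Given $u_0^{(1)}\in H$, and writing $u_n^{(m+1)}=u_n^{(1)}$, compute

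$$\begin{aligned}
u_n^{(k)}&=\alpha_n^{(k)}u_n^{(1)}+(1-\alpha_n^{(k)})\,G_{\mu_n^{(k)}}u_n^{(k+1)},\qquad k=m,\dots,2,\\
u_{n+1}^{(1)}&=\alpha_n^{(1)}u_n^{(1)}+(1-\alpha_n^{(1)})\,G_{\mu_n^{(1)}}u_n^{(2)}.
\end{aligned}\tag{1.2}$$

Lin [3, Theorem 3.2] showed that these sequences converge strongly to the unique solution of (1.1) if $F$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, $t^{(k)}<2\eta/\kappa^2$, and

- (i) $\sum_n|\alpha_n^{(k)}-\alpha_{n-1}^{(k)}|<\infty$ for every $k$;
- (ii) $\alpha_n^{(1)}\to0$, and $\alpha_n^{(k)}\to1$ for $k\ge2$;
- (iii) $\lambda_n^{(1)}\to0$, $\lambda_n^{(1)}/\lambda_{n+1}^{(1)}\to1$ and $\sum_n\lambda_n^{(1)}=\infty$;
- (iv) $\lambda_n^{(k)}\le\lambda_n^{(1)}$ for every $k$ and $n\ge1$.

Because (1.2) evaluates $F$ outside $C$, we understand all hypotheses on $F$, including those of [3], to hold on $H$.

Strong monotonicity makes $G_\mu$ a contraction for small $\mu$, and the proofs in [1–3] depend on this. The closest results for weaker operators also have weaker conclusions. Ogura and Yamada [4, 5] treat convex gradients and paramonotone operators in finite dimensions, under additional shrinking assumptions on $T$, and show that the distance to the solution set tends to zero. For merely monotone operators, Samadi and Yousefian [6] and Cortild, Marschner and Staudigl [7] study other algorithms and obtain gap estimates, together with subsequential or weak convergence of averaged iterates.

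We ask for which operators the strong convergence in Lin's theorem survives. The answer involves a condition of Browder [8]. The operator $F$ has property $(S)_+$ at $p$ if

$$x_j\rightharpoonup p,\quad\limsup_j\langle Fx_j,x_j-p\rangle\le0\quad\Longrightarrow\quad x_j\to p,$$

and $F$ is of class $(S)_+$ if this holds at every $p$. In finite dimensions the condition is automatic. We prove three results.

1. For a strictly monotone $F$ of class $(S)_+$ that is continuous and bounded on bounded sets, Lin's conclusion holds whenever $T$ has bounded range or $F$ satisfies a growth condition (Theorem 3.2). Condition (i) and the bound on $t^{(k)}$ are not needed. This contains Lin's theorem.
2. If $F$ is Lipschitzian, and Algorithm 1.1 converges strongly under (i)–(iv) for all nonexpansive $T$ with bounded range, then $F$ is strictly monotone and of class $(S)_+$ (Theorem 4.1). No monotonicity is assumed here. For cocoercive $F$ we also obtain a characterization with no restriction on the range of $T$ (Corollary 4.2).
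3. Let $H$ be infinite-dimensional, and let $F$ be monotone and Lipschitzian but outside this class. Then, for some $b\in H$, every deterministic method that evaluates $T$ fails to converge strongly to a solution for $F-b$ and some $T$ (Theorem 4.3 and Corollary 4.4).

The use of Banach limits for iterations of this type goes back to Shioji and Takahashi [9]. We use them to produce an invariant measure of $T$, and then take as Lyapunov functions the squared distances to all compact convex invariant sets.

## 2. Preliminaries

The operator $F$ is *strictly monotone* if $\langle Fx-Fy,x-y\rangle>0$ for $x\ne y$. It is *strictly pseudomonotone*, a weaker property, if $x\neq y$ and $\langle Fy,x-y\rangle\ge0$ imply $\langle Fx,x-y\rangle>0$. A nonempty set $K$ is *invariant* if $T(K)\subset K$. By Browder's fixed point theorem, a nonexpansive mapping of $H$ with bounded range has a fixed point.

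**Lemma 2.1** (see [10, Chapter III]). *If $F$ is monotone and continuous and $C$ is nonempty, bounded, closed and convex, then $\mathrm{VI}(F,C)$ has a solution.*

The next lemma is a version for measures of the description of limit sets by Dafermos and Slemrod [11].

**Lemma 2.2.** *Let $T$ be nonexpansive, and let $\pi$ be a $T$-invariant Borel probability measure concentrated on a bounded separable subset of $H$. Then:*

- *(a) the barycenter $\int x\,d\pi$ is a fixed point of $T$;*
- *(b) for each $\varepsilon>0$ there is a compact convex invariant set $K$ with $\int\operatorname{dist}(x,K)\,d\pi<\varepsilon$.*

*Proof.* Let $Z$ be the support of $\pi$. The continuous nonnegative function $\|x-y\|-\|Tx-Ty\|$ has integral zero for $\pi\otimes\pi$, so $T$ is isometric on $Z$.

Let $\theta$ be a probability measure on $Z$, and put $z=\int x\,d\theta$ and $w=\int Tx\,d\theta$. Then

$$\|Tz-w\|^2+\tfrac12\iint\|Tx-Ty\|^2d\theta\,d\theta=\int\|Tz-Tx\|^2d\theta\le\int\|z-x\|^2d\theta=\tfrac12\iint\|x-y\|^2d\theta\,d\theta .$$

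The two double integrals are equal, so

$$T\Big(\int x\,d\theta\Big)=\int Tx\,d\theta.\tag{2.1}$$

Taking $\theta=\pi$ proves (a).

For $z\in Z$ and $r>0$, invariance gives $\pi(B(T^jz,r))\ge\pi(B(z,r))>0$. Thus the orbit of $z$ stays in $Z$. It is also totally bounded, since only finitely many of these balls can be pairwise disjoint.

Let $\{z_i\}$ be dense in $Z$, and let $K_N$ be the closed convex hull of the orbits of $z_1,\dots,z_N$. This set is compact, and it is invariant by (2.1). Since $\operatorname{dist}(x,K_N)\downarrow0$ on $Z$, (b) follows. ∎

A Banach limit is a positive, shift-invariant linear functional $\Lambda$ on $\ell^\infty$ with $\Lambda(1)=1$.

**Lemma 2.3.** *Let $T$ be nonexpansive, let $\Lambda$ be a Banach limit, and let $\{y_n\}$ be bounded with $\Lambda\|y_{n+1}-Ty_n\|=0$. There is a measure $\pi$ as in Lemma 2.2 with the following properties.*

- *(a) $\Lambda\langle v,y_n\rangle=\int\langle v,x\rangle\,d\pi$ for every $v\in H$.*
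- *(b) Suppose that $F$ is bounded on bounded sets and of class $(S)_+$, and that*
$$\Lambda\langle Fy_n,y_n-P_Ky_n\rangle\le0\quad\text{for every compact convex invariant set }K.\tag{2.2}$$
*Then $\Lambda\varphi(y_n)=\int\varphi\,d\pi$ for every norm-continuous $\varphi:H\to\mathbb R$ that is bounded on bounded sets.*

*Proof.* By the Riesz theorem, there is a Radon probability measure $\mathbb P$ on the space $\beta\mathbb N$ of ultrafilters such that $\Lambda(h_n)=\int\lim_\omega h_n\,d\mathbb P(\omega)$. It is preserved by the continuous extension $\sigma$ of $n\mapsto n+1$.

Let $q(\omega)$ be the weak limit of $y_n$ along $\omega$, and put $\rho(\omega)=\lim_\omega\|y_n-q(\omega)\|$. The map $q$ is weakly continuous and has separable range, so it is Borel for the norm topology. Hence $\rho^2=\lim_\omega\|y_n\|^2-\|q\|^2$ is Borel as well.

For almost every $\omega$ we have $\lim_\omega\|y_{n+1}-Ty_n\|=0$, and therefore

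$$\rho(\sigma\omega)^2+\|q(\sigma\omega)-Tq(\omega)\|^2=\lim_\omega\|y_{n+1}-Tq(\omega)\|^2\le\rho(\omega)^2 .$$

Integration shows that $q\circ\sigma=T\circ q$ almost everywhere. The distribution $\pi$ of $q$ is therefore $T$-invariant, and it satisfies (a).

For (b), put $\nu(\omega)=\lim_\omega\langle Fy_n,y_n-q(\omega)\rangle$. This is a Borel function, by the same argument applied to the weak limit of $Fy_n$. If $\rho(\omega)=0$, then $\nu(\omega)=0$.

If $\rho(\omega)>0$, then $\nu(\omega)>0$. Indeed, the weak topology is metrizable on bounded separable sets, so the three limits $q(\omega)$, $\rho(\omega)$ and $\nu(\omega)$ are attained along one sequence of indices. Property $(S)_+$ applies to that sequence.

Let $K$ be as in (2.2). By compactness, $P_Ky_n$ has a strong limit $a$ along $\omega$. Passing to the limit in $\langle y_n-P_Ky_n,z-P_Ky_n\rangle\le0$, $z\in K$, gives $a=P_Kq(\omega)$. With $M=\sup_n\|Fy_n\|$, it follows that

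$$\lim_\omega\langle Fy_n,y_n-P_Ky_n\rangle\ge\nu(\omega)-M\operatorname{dist}(q(\omega),K).$$

By (2.2) and Lemma 2.2(b), $\int\nu\,d\mathbb P\le0$. Thus $\rho=0$ almost everywhere, and $\lim_\omega\varphi(y_n)=\varphi(q(\omega))$ for almost every $\omega$. This proves (b). ∎

**Lemma 2.4.** *Let $F$ be monotone and Lipschitzian, and suppose that $(S)_+$ fails at $p$. Then there are $r>0$ and an orthonormal sequence $\{e_j\}$, orthogonal to $Fp$, such that*

$$\langle F(p+se_j),e_j\rangle\to0\quad(0\le s\le r),\qquad F(p+re_j)\rightharpoonup Fp .$$

*Proof.* Take $x_j\rightharpoonup p$ with $\|x_j-p\|\to r>0$ and $\limsup\langle Fx_j,x_j-p\rangle\le0$. By monotonicity, $\langle Fx_j,x_j-p\rangle\to0$.

The projections of $x_j-p$ onto any finite-dimensional subspace tend to zero. The Gram–Schmidt process along a sufficiently sparse subsequence therefore gives orthonormal vectors $e_j\perp Fp$ with $\|x_j-p-re_j\|\to0$. Hence $\langle F(p+re_j),e_j\rangle\to0$. The first assertion follows from

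$$0\le\langle F(p+se_j),e_j\rangle\le\langle F(p+re_j),e_j\rangle .$$

If $v$ is a weak cluster point of $F(p+re_j)$, monotonicity now gives $\langle Fz-v,z-p\rangle\ge0$ for all $z$. As in Minty's argument, taking $z=p+sw$ and letting $s\downarrow0$ yields $v=Fp$. ∎

## 3. Convergence theorem

Throughout this section, $T:H\to H$ is nonexpansive and $C=\operatorname{Fix}(T)\ne\emptyset$. We weaken (ii) to

- (ii′) $\alpha_n^{(1)}\to\alpha\in[0,1)$ and, if $m\ge2$, $\alpha_n^{(2)}\to1$.

The growth condition mentioned in the introduction is

- (G) there are $p\in C$ and $M,R>0$ such that $\|Fx\|^2\le M\langle Fx,x-p\rangle$ whenever $\|x-p\|\ge R$.

The following inequality takes the place of the contraction property of $G_\mu$.

**Lemma 3.1.** *Let $K$ be closed, convex and invariant, and put $W=\operatorname{dist}(\cdot,K)^2$. For $x\in H$, $y=Tx$ and $\mu>0$,*

$$W(G_\mu x)\le W(x)-2\mu\langle Fy,y-P_Ky\rangle+\mu^2\|Fy\|^2 .$$

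*Proof.* Expand the right side of $W(G_\mu x)\le\|y-P_Ky-\mu Fy\|^2$, and use $W(y)\le\|Tx-TP_Kx\|^2\le W(x)$. ∎

**Theorem 3.2.** *Let $F:H\to H$ be monotone, continuous, bounded on bounded sets and of class $(S)_+$. Let the parameters of Algorithm 1.1 satisfy (ii′), (iii) and (iv). Assume that either*

- *(a) $F$ is strictly monotone, or*
- *(b) $F$ is strictly pseudomonotone and $\liminf_n\alpha_n^{(1)}/\lambda_n^{(1)}>0$.*

*If $\mathrm{VI}(F,C)$ has a solution $u^*$, then it is unique, and either all the sequences $\{u_n^{(k)}\}$ converge strongly to $u^*$, or $\|u_n^{(1)}\|\to\infty$.*

*If $T(H)$ is bounded or (G) holds, then a solution exists and all the sequences converge strongly to it.*

*Proof.* In Steps 1–5 we assume that a solution exists, and we translate so that $u^*=0$. In both cases (a) and (b),

$$\langle Fx,x\rangle>0\quad\text{for }x\in C\setminus\{0\},\tag{3.1}$$

which proves uniqueness. Write

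$$u_n=u_n^{(1)},\quad\alpha_n=\alpha_n^{(1)},\quad\mu_n=\mu_n^{(1)},\quad\gamma_n=(1-\alpha_n)\mu_n,\quad y_n=Tu_n^{(2)} .$$

Then $\gamma_n\to0$, $\gamma_{n+1}/\gamma_n\to1$ and $\sum\gamma_n=\infty$. If $u_n\to0$, then $u_n^{(k)}\to0$ for every $k$, by downward induction in (1.2). We therefore suppose that $\|u_n\|$ tends neither to $0$ nor to $\infty$, and derive a contradiction.

*Step 1. Estimates for one iteration.* Fix $R>0$ and consider only those $n$ with $\|u_n\|\le R$. The points $u_n^{(k)}$ and $F(Tu_n^{(k)})$ are then bounded, and $\mu_n^{(k)}=O(\mu_n)$ by (iv). By (ii′),

$$y_n=Tu_n+o(1),\qquad u_{n+1}=\alpha u_n+(1-\alpha)y_n+o(1).\tag{3.2}$$

Let $K$ be compact, convex and invariant. The function $W$ of Lemma 3.1 is convex, so downward induction gives

$$W(u_n^{(k)})\le W(u_n)+O\big((1-\alpha_n^{(k)})\mu_n\big),\qquad 2\le k\le m .$$

In particular $W(u_n^{(2)})\le W(u_n)+o(\gamma_n)$, which is also true for $m=1$. One more application of Lemma 3.1 gives

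$$W(u_{n+1})\le W(u_n)-2\gamma_n\langle Fy_n,y_n-P_Ky_n\rangle+o(\gamma_n).\tag{3.3}$$

For $K=\{0\}$, the identity for the squared norm of a convex combination improves this to

$$\|u_{n+1}\|^2\le\|u_n\|^2-2\gamma_n\langle Fy_n,y_n\rangle-\alpha_n(1-\alpha_n)\|u_n-y_n+\mu_nFy_n\|^2+o(\gamma_n).\tag{3.4}$$

*Step 2. Choice of time intervals.* We claim that there are $0<r<R$ and integers $a_j<b_j$, with $a_j\to\infty$, such that $r\le\|u_n\|\le R$ for $a_j\le n\le b_j$, and such that the sums $L_j=\sum_{n=a_j}^{b_j-1}\gamma_n$ satisfy one of the following:

- (A) $L_j\to\infty$;
- (B) $L_j\to L\in(0,\infty)$ and $\liminf_j\big(\|u_{b_j}\|^2-\|u_{a_j}\|^2\big)>0$.

If $\|u_n\|$ has a limit in $(0,\infty)$, we can arrange (A), because $\sum\gamma_n=\infty$.

Otherwise choose $r,r'$ with $\liminf\|u_n\|<r<r'<\limsup\|u_n\|$. Take successive upcrossings, so that $\|u_{a_j-1}\|<r$, $\|u_{b_j}\|>r'$, and $r\le\|u_n\|\le r'$ for $a_j\le n<b_j$. By (3.4), $\|u_{n+1}\|^2\le\|u_n\|^2+O(\gamma_n)$ whenever $\|u_n\|\le r'$. Hence $\|u_{a_j}\|\to r$, $\|u_{b_j}\|\to r'$ and $\liminf L_j>0$. A subsequence satisfies (A) or (B).

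*Step 3. An invariant measure.* Fix a free ultrafilter $\mathcal U$, and define

$$\Lambda(h_n)=\lim_{j\to\mathcal U}\frac1{L_j}\sum_{n=a_j}^{b_j-1}\gamma_nh_n .$$

This is a Banach limit, because

$$\gamma_{a_j}+\gamma_{b_j}+\sum_{n=a_j}^{b_j-1}|\gamma_{n+1}-\gamma_n|=o(L_j).$$

When applying $\Lambda$, we replace $u_n$ and $y_n$ by $0$ outside the intervals $[a_j,b_j]$. This makes both sequences bounded and changes none of the sums below.

By (3.2) and $\|Tu_n\|\le\|u_n\|$,

$$\|u_{n+1}\|^2\le\|u_n\|^2-\alpha(1-\alpha)\|u_n-y_n\|^2+o(1).$$

Applying $\Lambda$ gives $\alpha\,\Lambda\|u_n-y_n\|^2=0$, and so $\Lambda\|u_{n+1}-y_n\|=0$ by (3.2). Since $y_{n+1}=Tu_{n+1}+o(1)$, we obtain

$$\Lambda\|y_{n+1}-Ty_n\|=0,\qquad\Lambda\|y_n\|\ge r.\tag{3.5}$$

Let $\pi$ be the measure given by Lemma 2.3. Its barycenter lies in $C$ by Lemma 2.2(a). Monotonicity and (1.1) therefore give

$$\Lambda\langle Fy_n,y_n\rangle\ge\Lambda\langle F0,y_n\rangle=\int\langle F0,x\rangle\,d\pi\ge0.\tag{3.6}$$

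*Step 4. Verification of (2.2).* Sum (3.4) over $a_j\le n<b_j$ and divide by $L_j$. In case (B) this gives $\Lambda\langle Fy_n,y_n\rangle<0$, contrary to (3.6). Hence (A) holds.

Now sum (3.3) in the same way. For each fixed $K$, the quotient $\big(W(u_{b_j})-W(u_{a_j})\big)/L_j$ tends to zero, so (2.2) holds. Lemma 2.3(b), together with (3.5) and the case $K=\{0\}$ of (2.2), gives

$$\int\|x\|\,d\pi\ge r,\qquad\int\langle Fx,x\rangle\,d\pi\le0.\tag{3.7}$$

*Step 5. The contradiction.* In case (a), (3.6) and (3.7) give $\int\langle Fx-F0,x\rangle\,d\pi\le0$. Thus $\pi$ is concentrated at $0$, contrary to (3.7).

In case (b), there is $c>0$ with $\alpha_n(1-\alpha_n)\ge c\gamma_n$ for large $n$. Summing (3.4) gives

$$2\Lambda\langle Fy_n,y_n\rangle+c\,\Lambda\|u_n-y_n\|^2\le0 .$$

By (3.6), $\Lambda\|u_n-y_n\|=0$, and then $\Lambda\|y_n-Ty_n\|=0$ by (3.2). Lemma 2.3(b) shows that $\pi$ is concentrated on $C$. Now (3.1) contradicts (3.7). This proves the first assertion.

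*Step 6. Existence and boundedness.* If $T(H)$ is bounded, so is $C$, and Lemma 2.1 gives a solution. Each $u_{n+1}$ is a convex combination of $u_n$ and a point of a fixed bounded set, so $\{u_n\}$ is bounded.

Suppose that (G) holds, and let $B$ be the closed ball with center $p$ and radius $R$. Let $x$ solve $\mathrm{VI}(F,C\cap B)$. If $x$ is interior to $B$, it solves $\mathrm{VI}(F,C)$ by convexity. Otherwise $\langle Fx,x-p\rangle\le0$ and (G) give $Fx=0$, so again $x$ is a solution.

Put $R'=R+\sup_B\|F\|$. For $\mu\le\min\{1,2/M\}$, considering separately $Tx\in B$ and $Tx\notin B$ gives

$$\|G_\mu x-p\|\le\max\{\|x-p\|,R'\}.$$

Hence $\|u_{n+1}-p\|\le\max\{\|u_n-p\|,R'\}$ for large $n$, and $\{u_n\}$ is bounded. ∎

A Lipschitzian strongly monotone operator is of class $(S)_+$ and satisfies (G) for every $p$. Thus Theorem 3.2 contains [3, Theorem 3.2].

**Example 3.3.** For $j\ge1$, let $f_j:\mathbb R\to\mathbb R$ be odd and continuous, with slope $1/j$ on $1<|s|<2$ and slope $1$ elsewhere. Define $Fx=(f_j(x_j))_j$ on $\ell^2$. This operator is strictly monotone and Lipschitzian. It satisfies (G) for every $p$, since $\langle Fx,x\rangle\ge\|x\|^2/2$.

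If $|a|\le1/2$, then $(f_j(s)-f_j(a))(s-a)\ge(s-a)^2/3$ for all $s$. A point of $\ell^2$ has only finitely many coordinates outside $[-1/2,1/2]$, so $F$ is of class $(S)_+$. Theorem 3.2 therefore applies for every $T$. However, $\langle F(2e_j)-Fe_j,e_j\rangle=1/j$, so $F$ is not even uniformly monotone on bounded sets.

**Remark 3.4.** The alternative $\|u_n\|\to\infty$ can occur. On $\mathbb R^2$, let $Fx=Jx+x/\sqrt{1+\|x\|^2}$, where $J$ is the rotation by a right angle. Take $T=I$, $m=1$, $\alpha_n=0$ and $\mu_n=(n+3)^{-1/3}$. If $\|u_n\|\ge4/\mu_n$, then $\|u_{n+1}\|^2\ge(1+\mu_n^2/2)\|u_n\|^2$. Since $\mu_n^2\prod_{i<n}(1+\mu_i^2/2)\to\infty$, the iterates escape when $\|u_0\|$ is large.

## 4. Converse theorems

We first show that the class of operators in Theorem 3.2(a) is exact among Lipschitzian operators.

**Theorem 4.1.** *Let $F:H\to H$ be Lipschitzian, and fix $m\ge1$ and $t^{(1)},\dots,t^{(m)}>0$. The following are equivalent.*

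- *(a) $F$ is strictly monotone and of class $(S)_+$.*
- *(b) For every nonexpansive $T$ with bounded range, all parameter sequences satisfying (i)–(iv), and every initial point, $\{u_n^{(1)}\}$ converges strongly.*

*In that case the limit is the unique solution of $\mathrm{VI}(F,\operatorname{Fix}(T))$.*

*Proof.* In view of Theorem 3.2, only (b)⇒(a) needs proof. For an integer $N\ge2$, take

$$\lambda_n^{(k)}=\frac1{n+N},\qquad\alpha_n^{(1)}=0,\qquad\alpha_n^{(k)}=1-2^{-n-N}\quad(k\ge2).$$

These parameters satisfy (i)–(iv). In the notation of Section 3, $u_{n+1}=y_n-\mu_nFy_n$. For a fixed $T$ with bounded range and a fixed $u_0$, there is a constant $M$, independent of $N$, such that

$$\varepsilon_n:=\|u_n^{(2)}-u_n\|\le M2^{-n-N}.$$

*Step 1. $F$ is strictly monotone.* Otherwise, on some line with unit direction $e$, the continuous function $\langle F\cdot,e\rangle$ is not strictly increasing. It is then constant on an interval, or it takes a smaller value at some later point. In either case there are $p\in H$, $0<h'<h$ and $c\in\mathbb R$ such that $f(s)=\langle F(p+se),e\rangle$ satisfies

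$$f(s)\le c\le f(-s)\qquad(h'\le s\le h).$$

Let $\chi$ be the projection of $\mathbb R$ onto $[-h,h]$, and put

$$Tx=p-\chi(\langle x-p,e\rangle)\,e,\qquad u_0=p-he .$$

Write $y_n=p+(-1)^nA_ne$. Then $A_n\le h$ and $A_0\ge h-\varepsilon_0$. As long as $A_n\ge h'$, we have

$$A_{n+1}\ge\min\{h,\ A_n-(-1)^nc\mu_n-\varepsilon_{n+1}\}.$$

Since $\mu_n$ decreases, every sum $\sum_{i=j}^{n}(-1)^i\mu_i$ has modulus at most $\mu_0$. For large $N$, iterating the last inequality therefore gives

$$A_n\ge h-|c|\mu_0-\sum_i\varepsilon_i\ge h'\qquad\text{for all }n .$$

Thus $\{y_n\}$ diverges. Since $y_n-Tu_n\to0$, so does $\{u_n\}$, contrary to (b).

*Step 2. $F$ is of class $(S)_+$.* Suppose that $(S)_+$ fails at a point, which we take to be $0$. By Step 1 we may apply Lemma 2.4. Put $v_j=F(re_j)$.

As $j\to\infty$, we have $\langle v_j,e_j\rangle\to0$. For fixed $i$, we also have $\langle v_j,e_i\rangle\to0$ and $\langle v_i,e_j\rangle\to0$. After passing to a subsequence, we may assume that

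$$|\langle v_j,e_i\rangle|\le4^{-\max\{i,j\}}\qquad(i,j\ge0).$$

If $E$ is the closed span of the $e_j$, then $\sum_j\|P_Ev_j\|<\infty$.

Let $B$ be the closed ball of radius $r$ about $0$ in $E$, and let $V$ be the linear isometry of $E$ with $Ve_j=e_{j+1}$. Put $T=VP_B$ and $u_0=re_0$, and note that $T=TP_E$.

Let $\kappa$ be a Lipschitz constant of $F$. By monotonicity, $I-\mu P_EF$ is $(1+\kappa^2\mu^2)^{1/2}$-Lipschitzian on $E$. Hence $\delta_n=\|P_Eu_n-re_n\|$ satisfies $\delta_0=0$ and

$$\delta_{n+1}\le(1+\kappa^2\mu_n^2)^{1/2}(\delta_n+\varepsilon_n)+\mu_n\|P_Ev_{n+1}\| .$$

As $N\to\infty$, the sums $\sum\mu_n^2$, $\sum\varepsilon_n$ and $\sum\mu_n\|P_Ev_{n+1}\|$ all tend to zero. For large $N$ we thus have $\delta_n\le r/2$ for all $n$. Then $\|u_{n+1}-u_n\|\ge(\sqrt2-1)r$ for all $n$, contrary to (b). ∎

The operator $F$ is *cocoercive* if $\|Fx-Fy\|^2\le\kappa\langle Fx-Fy,x-y\rangle$ for some $\kappa>0$ and all $x,y$. By the Baillon–Haddad theorem [12], every Lipschitzian gradient of a convex function is cocoercive. For such operators the restriction on the range of $T$ can be removed.

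**Corollary 4.2.** *Let $F$ be cocoercive, and fix $m$ and the $t^{(k)}>0$. The following are equivalent.*

- *(a) $F$ is strictly monotone, is of class $(S)_+$, and has a zero.*
- *(b) For every nonexpansive $T$ with a fixed point, all parameter sequences satisfying (i)–(iv), and every initial point, Algorithm 1.1 converges strongly to a solution of $\mathrm{VI}(F,\operatorname{Fix}(T))$.*

*Proof.* Theorem 4.1 and the choice $T=I$ show that (b) implies (a).

Assume (a), let $Fz=0$, and put $D(x)=\langle Fx,x-z\rangle$, so that $D(x)\ge\|Fx\|^2/\kappa$. The infimum $c$ of $D$ on the sphere $\|x-z\|=1$ is positive. Otherwise there would be a weakly convergent sequence on that sphere with $Fx_j\to0$. By $(S)_+$ it would converge strongly to a second zero of $F$, contrary to strict monotonicity.

Monotonicity now gives $D(x)\ge c\|x-z\|$ for $\|x-z\|\ge1$. For any fixed $p$ and large $\|x\|$, it follows that

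$$\langle Fx,x-p\rangle\ge D(x)-\|p-z\|\sqrt{\kappa D(x)}\ge\tfrac12D(x)\ge\frac{\|Fx\|^2}{2\kappa}.$$

So (G) holds, and Theorem 3.2 applies. ∎

For operators that are not cocoercive, we have not determined exactly when escape to infinity is impossible.

We finally ask whether a different algorithm could handle more operators. A *deterministic method* chooses queries $q_1,q_2,\dots\in H$ and outputs $o_1,o_2,\dots\in H$. Here $q_i$ is a function of $Tq_1,\dots,Tq_{i-1}$, and $o_i$ is a function of $Tq_1,\dots,Tq_i$. These functions need not be continuous and may depend on $F$ in any way. The next proof uses a resisting oracle in the sense of Nemirovsky and Yudin [13].

Recall from [12] that, for a proper lower semicontinuous convex function $h$, the proximity operator

$$\operatorname{prox}_hq=\operatorname*{argmin}_x\big\{h(x)+\tfrac12\|x-q\|^2\big\}$$

is nonexpansive, and its fixed points are the minimizers of $h$.

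**Theorem 4.3.** *Let $H$ be infinite-dimensional, and let $F$ be monotone and Lipschitzian. Suppose that there is a point $p$ with $Fp\ne0$ such that either*

- *(I) $\langle Fp,p'-p\rangle=\langle Fp',p'-p\rangle=0$ for some $p'\ne p$, or*
- *(II) $(S)_+$ fails at $p$.*

*Then for every deterministic method there is a proximity operator $T$ with bounded range for which the outputs do not converge strongly to a solution of $\mathrm{VI}(F,\operatorname{Fix}(T))$.*

*Proof.* After a translation and a scaling of $F$, we may assume that $p=0$ and that $g=F0$ is a unit vector. Let $\kappa$ be a Lipschitz constant of $F$.

*Step 1. A chain of separated points.* Choose a small $r>0$ with $\kappa r\le1/8$.

In case (I), require $r\le\|p'\|$ and put $e=p'/\|p'\|$. By monotonicity, $\langle F(se),e\rangle=0$ for $0\le s\le r$. Let $Y$ be the segment $[0,re]$, and let $a_j$ alternate between its endpoints.

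In case (II), take $r$ no larger than the radius in Lemma 2.4, and put $Y=\{0\}$ and $a_j=re_j$. We discard every second $e_j$, so that the remaining ones span a subspace of infinite codimension.

In both cases $a_j\perp g$, all weak cluster points of $\{a_j\}$ lie in $Y$, and $\|y-a_j\|\le r$ for $y\in Y$. Moreover,

$$\tau_j:=\max_{y\in Y}|\langle Fa_j,y-a_j\rangle|\to0 .$$

Discarding finitely many terms, choose $s_j\to0$ with $0<s_j\le r$ and $\tau_j\le s_j/4$. Put $z_j=a_j-s_jg$. For $y\in Y$,

$$\langle Fz_j,y-z_j\rangle=\langle Fz_j,y-a_j\rangle+s_j\langle Fz_j,g\rangle\ge-\tau_j-\kappa rs_j+(1-2\kappa r)s_j\ge\tfrac38s_j .$$

For fixed $j$, it follows that $\langle Fz_j,z_l-z_j\rangle\ge s_j/4$ for all large $l$. Pass to a subsequence, still alternating in case (I), so that this holds for all $l>j$. We also have $\|z_{j+1}-z_j\|\ge r$.

By continuity and boundedness, there are radii $\delta_j\downarrow0$, with $0<\delta_j\le r/8$, such that

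$$\langle Fw_j,w_l-w_j\rangle\ge s_j/8\qquad\text{whenever }l>j,\ \ \|w_j-z_j\|\le\delta_j,\ \ \|w_l-z_l\|\le\delta_l.\tag{4.1}$$

For any such sequence $\{w_l\}$, put $D_k=\overline{\operatorname{conv}}\{w_l:l\ge k\}$. This set contains $Y$. Every $x\in D_k\setminus\{w_k\}$ has the form $(1-\theta)w_k+\theta y$ with $\theta>0$ and $y\in D_{k+1}$. By (4.1),

$$\langle Fx,x-w_k\rangle\ge\langle Fw_k,x-w_k\rangle>0 .$$

Thus $w_k$ is the only solution of $\mathrm{VI}(F,D_k)$.

*Step 2. Decreasing constraint sets.* While the method runs, we maintain an index $k$ and closed balls $B_l$. Initially $k=1$, and $B_l$ has center $z_l$ and radius $\delta_l$. At every finite stage the centers will span a closed subspace of infinite codimension.

When the query $q_i$ arrives, choose a unit vector $d$ orthogonal to $q_i$ and to all the centers. Replace each ball, with center $c$ and radius $\varrho$, by the smaller ball with center $c+\varrho d/2$ and radius $\varrho/4$. Put

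$$C_i=\overline{\operatorname{conv}}\bigcup_{l\ge k}B_l .$$

Answer the query as in Step 3 below. If the next output satisfies $\|o_i-z_k\|\le r/4$, increase $k$ by one.

The sets $C_i$ decrease and contain $Y$. We claim that

$$q_i\in C_i\quad\Longrightarrow\quad q_i\in Y.\tag{4.2}$$

For $N\ge k$, the set $C_i$ is the convex hull of the two weakly compact convex sets

$$A_N=\operatorname{conv}\bigcup_{l=k}^NB_l,\qquad A_N'=\overline{\operatorname{conv}}\bigcup_{l>N}B_l .$$

The functional $\langle d,\cdot\rangle$ is positive on $A_N$, nonnegative on $A_N'$, and zero at $q_i$. So $q_i\in C_i$ implies $q_i\in A_N'$ for every $N$. The radii tend to zero as $l\to\infty$, and the weak cluster points of the centers lie in $Y$. The separation theorem then gives $\bigcap_NA_N'\subset Y$, which proves (4.2).

*Step 3. Consistent answers.* Take a closed ball whose interior contains the closed convex hull of the initial balls. Let $h_0$ be $0$ on this ball and $+\infty$ outside it. At the $i$th query, set

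$$h_i=\max\{h_{i-1},\ \varepsilon_i\operatorname{dist}(\cdot,C_i)^2\},\qquad v_i=\operatorname{prox}_{h_i}q_i,$$

and give the answer $v_i$. Here $\varepsilon_i\in(0,1]$ is so small that $h_i(v_j)=h_{i-1}(v_j)$ for all $j<i$.

Such a choice is possible if each earlier answer satisfies $h_j(v_j)>0$ or $v_j\in Y$. We check that $v_i$ has the same property. If $h_i(v_i)=0$, then $v_i\in C_i$, and $0\le h_i(x)\le\|x-v_i\|^2$ near $v_i$. Hence $q_i-v_i\in\partial h_i(v_i)=\{0\}$, and (4.2) gives $v_i\in Y$.

Now put $h=\sup_ih_i$ and $T=\operatorname{prox}_h$. The function $h$ is convex, lower semicontinuous and nonnegative, and its zero set is $\bigcap_iC_i\supset Y$. So $T$ has bounded range and $\operatorname{Fix}(T)=\bigcap_iC_i$. Since $h\ge h_i$ and $h(v_i)=h_i(v_i)$, we have $Tq_i=v_i$ for every $i$. The run just constructed is therefore the run of the method on $T$.

*Step 4. The outputs.* If $k$ increases infinitely often, the outputs come within $r/4$ of each $z_k$ in turn. Since $\|z_{k+1}-z_k\|\ge r$, they do not form a Cauchy sequence.

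Otherwise $k$ is eventually constant. The balls $B_l$ shrink to points $w_l$, uniformly in $l$, so $\operatorname{Fix}(T)=D_k$. By Step 1, the only solution is $w_k$. But $\|w_k-z_k\|\le r/8$, whereas $\|o_i-z_k\|>r/4$ for all large $i$. ∎

Call $F$ *solvable* if some deterministic method converges strongly to a solution of $\mathrm{VI}(F,\operatorname{Fix}(T))$ for every nonexpansive $T$ with bounded range.

**Corollary 4.4.** *Let $H$ be infinite-dimensional, and let $F$ be monotone and Lipschitzian.*

- *(a) $F-b$ is solvable for every $b\in H$ if and only if $F$ is strictly monotone and of class $(S)_+$.*
- *(b) If $F$ has no zero, then $F$ is solvable if and only if it is strictly pseudomonotone and of class $(S)_+$.*

*In both cases, when the conditions hold, Algorithm 1.1 is such a method.*

*Proof.* Strict monotonicity and property $(S)_+$ are unchanged when a constant is subtracted from $F$. Sufficiency follows from Theorem 3.2, for instance with $\lambda_n^{(k)}=\alpha_n^{(1)}=1/(n+2)$ and $\alpha_n^{(k)}=1-1/(n+2)$ for $k\ge2$.

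For necessity in (a), suppose first that $\langle Fp'-Fp,p'-p\rangle=0$ with $p'\ne p$. Choose $b$ so that $Fp-b$ is nonzero and orthogonal to $p'-p$. Then $F-b$ satisfies (I). If instead $(S)_+$ fails at $p$, then $F-b$ satisfies (II) for any $b\ne Fp$. In either case Theorem 4.3 shows that $F-b$ is not solvable.

For (b), a failure of strict pseudomonotonicity gives $p'\ne p$ with $\langle Fp,p'-p\rangle\ge0\ge\langle Fp',p'-p\rangle$. By monotonicity both numbers vanish, which is (I). A failure of $(S)_+$ is (II). Since $Fp\neq0$, Theorem 4.3 applies again. ∎
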